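# Sharp Rates for Linear Multicategory ψ-Learning

Claude

*Autonomous unpublished manuscript*

Linear multicategory ψ-learning divides the input space into $k$ convex cells. For an example with uniform inputs on a cube and bounded label noise, Liu and Shen (2006) obtained the rate $k^2\log n/n$, which later capacity bounds reduce to $k\log n/n$. We show that the rate is governed by the shapes of the cells. It is $(k/n)\log(3+N_n/k)$, where $N_n$ is comparable to the expected number of extreme points of the noise-free classes. ψ-Learning attains this rate without knowing the Bayes partition, and no classifier improves on it near any partition that leaves half of the labels unused. As a consequence, we determine the minimax rate on $[0,1]^d$ up to constants for all $2\le k\le n$. It takes different forms for $d=1$, $d=2$, and $d\ge3$. For fixed $k$ and $d\ge2$, it is $\log\log n/n$.

KEY WORDS: Convex partition; Generalization error; Macbeath region; Minimax rate; Wet part.

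## 1. INTRODUCTION

The accuracy of a multicategory classifier depends on both the sample size $n$ and the number of classes $k$. Among margin-based methods, ψ-learning (Shen, Tseng, Zhang, and Wong 2003) is well suited to a study of this dependence, because its loss stays close to the misclassification loss.

Liu and Shen (2006) extended ψ-learning to $k$ classes and bounded its regret through a metric entropy for partitions. In their linear example, the input is uniform on $[0,1]^d$ and the Bayes partition consists of $k$ slabs. They obtained the rate $k^2\log n/n$ and conjectured that it is nearly optimal. One factor of $k$ can now be removed by general capacity bounds. This leaves a logarithmic gap to the parametric rate $k/n$, and it treats all Bayes partitions alike.

The present article asks which feature of a partition determines how hard it is to learn. The answer is the number of places in which a small additional cell can hide. We measure this number by the wet part of the cells, a quantity from the theory of random polytopes, and prove matching upper and lower bounds.

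On the cube, the minimax rate turns out to be $k/n$ when $d=1$ and about $(k/n)\log\log(n/k)$ when $d=2$. When $d\ge3$, a partition can have many more corners than cells, and a further term $(k/n)\log\min(k,n/k)$ appears. In particular, for fixed $k$ and $d\geq 2$, neither $1/n$ nor $\log n/n$ is the correct order.

Section 2 describes the method and the complexity measure. Section 3 presents the learning theory with examples, and Section 4 discusses its limits. Proofs and lemmas are collected in the Appendix.

## 2. METHODOLOGY

Let $S\subset\mathbb R^d$ be a convex body of volume 1, and write $|\cdot|$ for volume. The training sample $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, consists of independent copies of $(X,Y)\in S\times\{1,\dots,k\}$, where $2\le k\le n$. Let $P_j(x)=P(Y=j\mid X=x)$.

Let $\mathcal F$ consist of the vectors $\mathbf f=(f_1,\dots,f_k)$ with $f_j(x)=w_j^Tx+b_j$ and $\sum_jf_j=0$. The classifier $y_{\mathbf f}(x)$ is the smallest index maximizing $f_j(x)$. Its level sets are convex and form a *linear partition* of $S$. A label is *unused* if its cell has volume 0. The distance between partitions $K=(K_1,\dots,K_k)$ and $L=(L_1,\dots,L_k)$ is the volume on which they disagree,
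$$\rho(K,L)=\sum_j|K_j\setminus L_j|.$$

Let $g(\mathbf f,x,y)=\min_{l\ne y}\{f_y(x)-f_l(x)\}$ be the functional margin, and let $\psi$ be a measurable function with $2I(t\le0)\le\psi(t)\le2I(t<1)$. This covers the ψ-functions of Liu and Shen (2006). Linear ψ-learning solves
$$\min_{\mathbf f\in\mathcal F}\Big\{J(\mathbf f)+C\sum_{i=1}^n\psi\big(g(\mathbf f,X_i,Y_i)\big)\Big\},\qquad J(\mathbf f)=\frac12\sum_{j=1}^k\|w_j\|^2. \tag{1}$$
We let $\hat{\mathbf f}$ be any measurable choice whose objective value is within $C$ of the infimum.

The regret $e(\cdot)$ of a classifier is its misclassification probability minus the Bayes error. Similarly, $e_\psi(\mathbf f)$ is $\frac12\mathbb E\psi(g(\mathbf f,X,Y))$ minus the Bayes error.

### 2.1 Motivation

We begin with a heuristic. Suppose that one class fills almost all of the unit square, and that a second class occupies a corner triangle of area $v$. Letting one leg of the triangle run over dyadic scales gives about $\log(1/v)$ essentially different triangles. Identifying the right one from noisy labels requires $nv$ to be at least of order $\log\log(1/v)$, which suggests a regret of order $\log\log n/n$.

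With more classes, a small cell can hide in a corner of any large cell. If there are $N$ hiding places for about $k$ small cells, then the cost should be $\log\binom Nk\approx k\log(N/k)$. The difficulty lies in the upper bound. Cells come in many shapes, orientations, and labels, so describing them one at a time costs an extra $\log k$ for each. We avoid this loss by exploiting their disjointness.

### 2.2 The Wet Part of a Partition

Let $K$ be a partition of $S$ into convex cells. For $x$ interior to a cell with closure $Q$, define
$$W(x)=(Q-x)\cap(x-Q),\qquad u(x)=|W(x)|.$$
Set $u(x)=0$ if $x$ is interior to no cell. Thus $x+W(x)$ is the largest subset of $Q$ that is symmetric about $x$ (Macbeath 1952). We call $\{u\le t\}$ the *wet part* of $K$ at level $t$, and put
$$\omega(t)=|\{x\in S:u(x)\le t\}|,\qquad N_n(K)=n\,\omega(1/n). \tag{2}$$

For a single convex body, Bárány and Larman (1988) showed that $n\,\omega(1/n)$ has the order of the expected number of vertices of the convex hull of $n$ uniform points. Hence $N_n(K)$ can be read as the number of extreme points of the noise-free classes, which are the potential support vectors. The proofs do not use this interpretation.

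## 3. STATISTICAL LEARNING THEORY

Fast rates under bounded noise have been studied extensively. Massart and Nédélec (2006) gave distribution-free bounds for binary classification. The linear $k$-class rules have Natarajan dimension of order $kd$ (Daniely, Sabato, and Shalev-Shwartz 2012; see Liu and Li 2026 for an exact value), and the same methods then give $O(k\log n/n)$ for fixed $d$. Li, Han, Jiang, and Gao (2026) determined distribution-free multicategory rates up to logarithmic factors.

For a given input distribution, localization can reduce the logarithm (Giné and Koltchinskii 2006; Zhivotovskiy and Hanneke 2018). The logarithm disappears for hyperplanes through the center of a log-concave distribution (Balcan and Long 2013; Zhivotovskiy 2017), and in a one-dimensional example of ψ-learning (Shen and Wang 2007). It remains in the estimation of a freely placed polytope from noisy data (Brunel 2013). El-Yaniv and Wiener (2010) used the number of hull vertices to control the disagreement region in noise-free binary problems. We know of no earlier result that gives the exact order for linear partitions.

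We make the following assumptions.

*Assumption A* (Design). $X$ is uniform on $S$.

*Assumption B* (Boundary behavior). There is a linear partition $K$ such that $P_j(x)-P_l(x)\ge h$ for almost all $x\in K_j$ and all $l\ne j$. Here $h\in(0,1)$ is fixed.

Then $K$ is the Bayes partition. Assumption B corresponds to the case $\alpha=+\infty$ of Liu and Shen (2006), and it does not require a dominating class. Let $\mathcal P$ be the set of distributions satisfying both assumptions.

Throughout, $c$ denotes a positive constant that may change from place to place and depends only on $d$ and $h$. The same holds for the constants implicit in $\lesssim$ and $\asymp$. Write $\operatorname{Log}x=\log(3+x)$ and
$$\delta_n(K)=\frac kn\operatorname{Log}\frac{N_n(K)}k .$$

### 3.1 Upper Bound

**Theorem 1.** *Suppose that Assumptions A and B hold. Then for every $C>0$ and $\mathbf f_0\in\mathcal F$,*
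$$\mathbb E\,e(\hat{\mathbf f})\le\frac2h\Big\{e_\psi(\mathbf f_0)+\frac{J(\mathbf f_0)}{2nC}\Big\}+c\,\delta_n(K).$$

The term in braces is the price of regularization. A single choice of $C$ controls it for all Bayes partitions.

**Corollary 1.** *There is a constant $c_S$, depending only on $S$, such that $C\ge(c_Sn)^{2k(d+1)}$ implies $\mathbb E\,e(\hat{\mathbf f})\lesssim\delta_n(K)$ for every distribution in $\mathcal P$.*

### 3.2 Lower Bound and Minimax Rates

For a linear partition $K$, let $\mathcal P(K)$ consist of the distributions in $\mathcal P$ whose Bayes partition is within distance $\delta_n(K)$ of $K$. Infima below are over all classifiers $\hat y$ constructed from the sample, whether linear or not.

**Theorem 2.** *Let $K$ be a linear partition that uses at most $k/2$ labels. Then*
$$\inf_{\hat y}\sup_{P\in\mathcal P(K)}\mathbb E\,e(\hat y)\asymp\delta_n(K),$$
*and ψ-learning tuned as in Corollary 1 attains this order.*

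Thus the same classifier is optimal near all such partitions simultaneously. Maximizing $N_n(K)$ over $K$ gives the global rate.

**Theorem 3.** *Let $S=[0,1]^d$. Uniformly over $2\le k\le n$,*
$$\inf_{\hat y}\sup_{P\in\mathcal P}\mathbb E\,e(\hat y)\asymp\frac kn\times
\begin{cases}
1,&d=1,\\
\operatorname{Log}\operatorname{Log}(n/k),&d=2,\\
\operatorname{Log}\operatorname{Log}(n/k)+\operatorname{Log}\min(k,n/k),&d\ge3,
\end{cases}$$
*and ψ-learning tuned as in Corollary 1 attains this order.*

The last term is specific to multicategory problems. A planar partition into $k$ convex cells has $O(k)$ corners, whereas a three-dimensional one can have order $k^2$, as is familiar for Voronoi diagrams (Klee 1980).

### 3.3 Illustrative Examples

*Example 1* (Slabs). In a box of volume $V$, the ratio $u/V$ at a uniform point is a product of $d$ independent uniform variables. Hence
$$|\{u\le t\}|=t\sum_{i=0}^{d-1}\frac{\log^i(V/t)}{i!},\qquad 0<t\le V. \tag{3}$$
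The linear example of Liu and Shen (2006) has $k$ equal slabs, and it satisfies Assumption B with $h=1/2$ when $k\ge3$. By (3), $N_n\asymp k\operatorname{Log}^{d-1}(n/k)$. Corollary 1 therefore improves their bound $k^2\log n/n$ to $(k/n)\operatorname{Log}\operatorname{Log}(n/k)$. For $d\ge2$, Theorem 2 shows that this order cannot be improved near the partition into $\lfloor k/2\rfloor$ equal slabs.

*Example 2* (Ball). Let $S$ be a ball with $d\ge2$, and let $K$ have a single cell. At distance $t$ from the sphere, $u\lesssim t^{(d+1)/2}$, so $N_n(K)\gtrsim n^{(d-1)/(d+1)}$. Every partition has $N_n\le n$. Thus for $k\le n^{1/4}$ the minimax rate is $k\log n/n$, which is slower than on the cube when $k$ is fixed.

## 4. DISCUSSION

We have determined the rate of linear multicategory ψ-learning under uniform inputs and bounded noise, jointly in $n$ and $k$, and have shown that it is minimax optimal. This settles the linear part of the optimality question of Liu and Shen (2006) in the minimax sense. Their Gaussian kernel example is not covered.

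Several limits should be noted. The constants are not sharp in $d$ or $h$. The results concern approximate global minimizers of (1), which a local algorithm need not find. Finally, the lower bounds rely on rare classes. We have not determined the rate when every cell is required to have volume of order $1/k$.

## APPENDIX: PROOFS

Lemmas 1–6 are stated and proved after the proofs of the theorems. Write $R=3+N_n(K)/k$ and $M(z)=z+\frac12W(z)$. A *cap* of a convex body is its intersection with a closed half-space. For an ellipsoid $E$, let $E^*$ be its dilation about its center by the factor $4d+3$. We repeatedly use
$$\sum_{0\le s\le\sigma}\frac{x^s}{s!}\le\{3(1+x/\sigma)\}^{\sigma},\qquad x\ge0,\ \sigma>0, \tag{A.1}$$
which follows from $x^s\le(1+x/\sigma)^\sigma\sigma^s$ for $s\le\sigma$.

### Proof of Theorem 1

Let $\bar y$ be the Bayes classifier, let $\rho(\mathbf f)$ be the distance from $K$ to the partition induced by $\mathbf f$, and put
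$$\xi_{\mathbf f}(x,y)=I(y_{\mathbf f}(x)\ne y)-I(\bar y(x)\ne y).$$
By Assumptions A and B,
$$h\rho(\mathbf f)\le e(\mathbf f)=\mathbb E\xi_{\mathbf f}\le\mathbb E|\xi_{\mathbf f}|\le\rho(\mathbf f). \tag{A.2}$$
Fix $\epsilon\ge k/n$, put $\Lambda=Rn\epsilon/k\ge3$, and extend the sample to $Z_1,\dots,Z_{2n}$. We count, up to a few coordinates, the vectors $(\xi_{\mathbf f}(Z_i))_{i\le2n}$ with $\rho(\mathbf f)\le\epsilon$.

*Step 1: Locating the cells.* Lemma 5 provides at most $R^{ck}$ envelopes $(U,A,(B_j)_{j\notin U})$, each with $|A|+\sum_j|B_j|\lesssim k\Lambda/n$. Lemma 4 provides families $\mathcal E(t)$ of ellipsoids and an integer $p>d$.

A *frame* is an envelope together with an unordered set of at most $\#U$ disjoint ellipsoids contained in $A$, each taken from a specified family $\mathcal E(2^{-a})$, $a=0,1,\dots$. The frame is *occupied* if each of its ellipsoids $E$ can be given $4p$ of the $2n$ inputs lying in $E^*$, with no input used twice.

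Let $\mathbf f$ have partition $L$ and $\rho(\mathbf f)\le\epsilon$, and take its envelope. Call a cell $L_j$ with $j\in U$ *light* if it contains fewer than $4p$ inputs. Almost surely the inputs are in general position, so the other cells with $j\in U$ have positive volume. Lemma 4(a) gives each of them an ellipsoid with $E\subset L_j\subset E^*$. In this way $\mathbf f$ receives an occupied frame.

For a fixed frame, a union bound over the inputs given to the ellipsoids with $2n|E^*|<1$ yields
$$P(\text{occupied})\le\prod_E\min(1,2n|E^*|)^{4p}.$$
Let $x_a=ck\Lambda\min(2^a/n,\,n/2^a)$, so that $\sum_ax_a\lesssim k\Lambda$. Classify the frames by the number $s_a$ of ellipsoids from $\mathcal E(2^{-a})$. Lemma 4(b), the multinomial theorem, and (A.1) give
$$\sum_{\text{frames}}P(\text{occupied})^{1/2}
\le R^{ck}\sum_{s_0+s_1+\cdots\le k}\Big(\prod_a\frac{x_a^{s_a}}{s_a!}\Big)^p
\le R^{ck}\Big(\sum_{s\le k}\frac{(ck\Lambda)^s}{s!}\Big)^p\le\Lambda^{ck}. \tag{A.3}$$

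*Step 2: Counting within a frame.* The *territories* of a frame are the sets $K_j\cup B_j$, $j\notin U$, and the sets $E^*$. There are at most $k$ of them. If $\nu(x)$ counts the territories containing $x$, then $\int_A\nu\lesssim k\Lambda/n$. Hence $A'=\{x\in A:\nu(x)>\Lambda\}$ has volume $\lesssim k/n$. Let $n_A$ and $n_{A'}$ be the numbers of inputs in $A$ and $A'$.

Consider any $\mathbf f$ with this frame. Perturb its intercepts to remove all ties at the inputs without changing their classification. Every cell that is not light lies in its own territory, so we may index its function by that territory. Assign each input in $A\setminus A'$ to the territory with the largest function value among those containing it, if there is any. This identifies the cell of the input, unless that cell is light.

The assignment is determined by the signs of at most $n_A\Lambda^2$ linear forms in at most $k(d+1)$ variables. By the usual bound on the regions of a hyperplane arrangement, the number of assignments is at most $\sum_{s\le k(d+1)}(n_A\Lambda^2)^s/s!$.

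The territory $K_j\cup B_j$ carries label $j$. If $E^*$ is assigned $n_E$ inputs, then its label matters only through which of these $n_E$ observations share it. This leaves at most $1+n_E$ possibilities, and $\prod_E(1+n_E)\le(1+n_A/k)^k$. Finally, $\xi_{\mathbf f}=0$ outside $A$.

Consequently, there is a list of
$$\Pi\le\{\Lambda(1+n_A/k)\}^{ck}$$
vectors such that, for every $\mathbf f$ with this frame, $(\xi_{\mathbf f}(Z_i))_{i\le2n}$ differs from a listed vector in at most $n_{A'}+4pk$ coordinates. Note that $1+n_A/k\le\Lambda\exp\{n_A/(k\Lambda)\}$, and that $n_A$ and $n_{A'}$ are binomial with means $\lesssim k\Lambda$ and $\lesssim k$. Therefore
$$\mathbb E\,\Pi^4\le\Lambda^{ck},\qquad\mathbb E\exp(n_{A'})\le\exp(ck). \tag{A.4}$$

*Step 3: Symmetrization.* We use an offset process, as in Zhivotovskiy and Hanneke (2018). Let $\eta=h/16$ and
$$\Gamma(\epsilon)=\sup_\zeta\Big\{\Big|\sum_{i\le n}(\zeta(Z_i)-\mathbb E\zeta)\Big|-\eta\sum_{i\le n}(\zeta(Z_i)+\mathbb E\zeta)\Big\}\ge0,$$
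where $\zeta$ ranges over the positive and negative parts of the $\xi_{\mathbf f}$ with $\rho(\mathbf f)\le\epsilon$. With independent random signs $\sigma_i$, Jensen's inequality and exchangeability give
$$\mathbb E\exp\{\eta\Gamma(\epsilon)\}\le\mathbb E\sup_\zeta\exp\Big\{\eta\Big|\sum_{i\le n}\sigma_i(\zeta(Z_i)-\zeta(Z_{n+i}))\Big|-\eta^2\sum_{i\le2n}\zeta(Z_i)\Big\}.$$
For a fixed 0–1 vector, the expectation of the exponential over the signs is at most 2. Changing one coordinate changes the exponent by at most $1/4$. Hölder's inequality, (A.3), and (A.4) now yield
$$\mathbb E\exp\{\eta\Gamma(\epsilon)\}\le2\sum_{\text{frames}}\mathbb E\big[I(\text{occupied})\,\Pi\exp(pk+n_{A'}/4)\big]\le\Lambda^{ck}. \tag{A.5}$$

*Step 4: Peeling.* The definition of $\Gamma$ implies $|\sum_{i\le n}(\zeta(Z_i)-\mathbb E\zeta)|\le2\Gamma(\epsilon)+4\eta n\mathbb E\zeta$. With (A.2), this gives
$$\sum_{i\le n}\xi_{\mathbf f}(Z_i)\ge\tfrac34nh\rho(\mathbf f)-4\Gamma(\epsilon)\qquad\text{whenever }\rho(\mathbf f)\le\epsilon.$$
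Let $\Gamma^*=\sup_{l=0,1,\dots}\{4\Gamma(2^lk/n)-2^lkh/8\}$. By (A.5),
$$\mathbb E\exp(\eta\Gamma^*/4)\le\sum_{l\ge0}(2^lR)^{ck}\exp(-2^lk\eta h/32)\le R^{ck},$$
so $\mathbb E\Gamma^*\lesssim k\log R$. For any $\mathbf f$, the least $l$ with $\rho(\mathbf f)\le2^lk/n$ satisfies $2^lk\le2n\rho(\mathbf f)+k$. Hence
$$\sum_{i\le n}\xi_{\mathbf f}(Z_i)\ge\tfrac12nh\rho(\mathbf f)-\Gamma^*-k\qquad\text{for all }\mathbf f\in\mathcal F. \tag{A.6}$$

On the other hand, $\psi/2$ dominates the misclassification loss. Comparing $\hat{\mathbf f}$ with $\mathbf f_0$ in (1) gives
$$\mathbb E\sum_{i\le n}\xi_{\hat{\mathbf f}}(Z_i)\le ne_\psi(\mathbf f_0)+\frac{J(\mathbf f_0)}{2C}+\frac12.$$
The result follows from (A.6) and (A.2). ∎

### Proof of Corollary 1

Let $b$ be an integer at least as large as the surface area of $S$, and consider the lattice $(bn)^{-1}\mathbb Z^d$. Impose $f_{\bar y(x)}(x)-f_l(x)\ge1$ for all lattice points $x\in S$ and all $l\ne\bar y(x)$. This system is feasible, because $K$ is linear and ties can be removed by perturbing the intercepts.

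After multiplication by $bn$, each inequality has at most $2d+3$ nonzero coefficients. These are integers bounded by $n$ times a constant depending on $S$. Take a basic solution, obtained from a nonsingular square subsystem by setting the other unknowns to 0. By Cramer's rule and Hadamard's inequality, its entries are at most $(c_Sn)^{k(d+1)}$ in absolute value. Subtracting the average of the $k$ functions does not increase $J$. This gives $\mathbf f_0\in\mathcal F$ with $J(\mathbf f_0)\le kdC$.

By concavity, $g(\mathbf f_0,x,\bar y(x))\ge1$ on every lattice cube whose vertices lie in one cell. On such cubes, $\psi/2$ equals the loss of $\bar y$. All other points lie within $\sqrt d/(bn)$ of the boundary of their cell, and each cell has surface area at most $b$. Thus $e_\psi(\mathbf f_0)\le k\sqrt d/n$, and Theorem 1 applies. ∎

### Proof of Theorem 2

If $\rho(K,K')\le\delta_n(K)$, then $N_n(K')/k\lesssim R$ by Lemma 3(c). The upper bound thus follows from Corollary 1.

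For the lower bound, we may use any Bayes partition that is obtained from $K$ by cutting cells with hyperplanes and lies at distance less than $\delta_n(K)$ from $K$. Indeed, by Lemma 6, changing the labels on a set of arbitrarily small volume places the distribution in $\mathcal P(K)$, and this changes all risks arbitrarily little. There are $s=\lceil k/2\rceil$ unused labels available.

*Step 1: The bound $k/n$.* Slice each cell by parallel hyperplanes into consecutive pieces of volume $1/(8n)$. At least $4n-k\ge s$ disjoint consecutive pairs are available. Select $s$ pairs, taking the initial ones in each cell.

Give the first slice of the $l$th pair the $l$th unused label. According to an independent fair coin, give the second slice either that label or the label of the piece that follows it, which is the next selected slice or the rest of the cell. Let $Y$ be noise-free.

With probability at least $7/8$, a given second slice contains no input, and then the data carry no information on its coin. The average regret is therefore at least $7s/(128n)$. These partitions are within $k/(4n)$ of $K$. Hence we may assume from now on that $R$ exceeds any given constant.

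*Step 2: Nearly disjoint caps.* Let $v=\theta\log R/n$. Here $\theta$ is a small constant, and $R$ is large enough that $v\ge1/n$. By Lemmas 3(b) and 2(b), there are points $z_r$ with $2^{-d}v\le u(z_r)\le v$ and disjoint $M(z_r)$, whose number is at least
$$c\{N_n(K)/(nv)-d^dk\}\ge kR^{1/2}.$$
Let $H_r$ be the cap given by Lemma 2(c) at $z_r$. Then $|H_r|\asymp v$.

Suppose that $y\in H_r$ and $u(y)>0$. Then $W(y)\subset(1+d)W(z_r)$ by Lemma 2(a), and Lemma 1 gives
$$M(z_r)\subset y+c\{v/u(y)\}W(y).$$
The $M(z_r)$ are disjoint and $u(y)\lesssim v$, so $y$ lies in $\lesssim\{v/u(y)\}^d$ of the caps.

Now shrink $H_r$ about its centroid by the factor $1-\tau$. Every point $y$ of the shrunken cap has $u(y)\ge(\tau/d)^d|H_r|$, by (A.7) below. Thus, apart from a fraction $d\tau$ of $H_r$, each of its points lies in $\lesssim\tau^{-d^2}$ caps.

Take $\tau=R^{-1/(8d^2)}$, and retain each cap independently with probability $R^{-1/4}$. Given that $H_r$ is retained, the expected volume it shares with other retained caps is $\lesssim(\tau+R^{-1/8})v$. For large $R$, this is at most $\min\{1/(20n),|H_r|/4\}$. By Markov's inequality, some outcome retains at least $kR^{1/4}/2$ caps that each share a volume of at most $\min\{1/(10n),|H_r|/2\}$.

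Let $q=\lfloor R^{1/4}/2\rfloor$. Keep $sq$ of these caps, and index them as $H_{li}$ with $l\le s$ and $i\le q$. Let $H_{li}^\circ$ be the part of $H_{li}$ lying in no other kept cap. Then
$$|H_{li}^\circ|\asymp v,\qquad|H_{li}\setminus H_{li}^\circ|\le1/(10n).$$

*Step 3: Testing.* Let $\sigma\in\{1,\dots,q\}^s$. For $l=1,\dots,s$ in turn, cut $H_{l\sigma_l}$ from what remains of its cell and give the piece the $l$th unused label. For small $\theta$, the resulting partition is within $ckv<\delta_n(K)$ of $K$.

Define $P_\sigma$ as follows. On each $H_{li}^\circ$, the response is either the $l$th unused label or the original label, and the one prescribed by the new partition has probability $(1+h)/2$. Elsewhere the response is noise-free.

Fix $l$ and the other coordinates of $\sigma$. Let $Q_0$ be the distribution obtained when the $l$th cut is omitted. Let $Q_i$ be $Q_0$ with the two probabilities exchanged on $H_{li}^\circ$. For small $\theta$,
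$$\mathrm{KL}(Q_i^n\,\|\,Q_0^n)\le cnv\le\tfrac14\log q.$$
By Fano's inequality, every test among the $Q_i^n$ has average error at least $1/2$ once $q\ge16$. When $\sigma_l=i$, the total variation distance between $P_\sigma^n$ and $Q_i^n$ is at most $n|H_{li}\setminus H_{li}^\circ|\le1/10$. Hence, for uniform $\sigma$, every estimator of $\sigma_l$ errs with probability at least $2/5$.

Given $\hat y$, estimate $\sigma_l$ by the value whose Bayes rule is closest to $\hat y$ on $\bigcup_iH_{li}^\circ$. An error forces $\hat y$ to disagree with the true Bayes rule on a volume $\gtrsim v$ of this set. These sets are disjoint for different $l$. The average regret is therefore $\gtrsim hsv\asymp\delta_n(K)$. ∎

### Proof of Theorem 3

*Upper bounds.* Triangulate the cells, which can only decrease $u$. In a simplex $\Delta$, let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $x$, with $\lambda_0$ the largest. Then $W(x)$ contains all displacements that change $\lambda_i$ by at most $\lambda_i/d$ for $i=1,\dots,d$. Hence $u(x)\gtrsim|\Delta|\lambda_1\cdots\lambda_d$, and the calculation in (3) gives
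$$N_n(K)\lesssim\sum_\Delta\operatorname{Log}^{d-1}(n|\Delta|).$$

For $d=1$, this is $\lesssim k$.

For $d=2$, the adjacency graph of the cells is planar and has at most $3k$ edges. Each cell has at most one side per neighbor and at most four sides on $\partial S$, so $10k$ triangles suffice. Concavity then gives $N_n\lesssim k\operatorname{Log}(n/k)$.

For $d\ge3$, each cell has at most $k+2d$ facets, so its barycentric subdivision has at most $(k+2d)^d$ simplices. Thus $N_n\lesssim k^{d+1}\operatorname{Log}^{d-1}n$, and
$$\operatorname{Log}(N_n/k)\lesssim\operatorname{Log}k+\operatorname{Log}\operatorname{Log}(n/k).$$
Also $N_n\le n$. Corollary 1 now gives all three upper bounds.

*Lower bounds.* Apply Theorem 2 and (3) to $\lfloor k/2\rfloor$ equal slabs. This settles $d\le2$ and gives the first term for $d\ge3$. It remains to obtain the second term when $d\ge3$ and $k\ge4$.

Let $\phi=\max_{a\le\ell}\phi_a$ be the piecewise linear interpolant of $t^2/4$ at the multiples of $1/\ell$ in $[0,1]$, so that $0\le\phi(t)-t^2/4\le1/(16\ell^2)$. Consider the partition defined by the $2\ell$ affine functions $\phi_a(x_1)+x_3-1/2$ and $\phi_a(x_2)$. Put
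$$\chi(x)=x_3-\tfrac12+\phi(x_1)-\phi(x_2).$$
If $0<\chi(x)\le\ell^{-2}$ and $w\in W(x)$, then $|w_1|\le1/\ell$, $\chi(x\pm w)\ge0$, and
$$\chi(x+w)+\chi(x-w)\le2\chi(x)-\max\{0,\,w_2^2/2-1/(8\ell^2)\}.$$
Thus $|w_2|\le3/\ell$. Given $w_1$ and $w_2$, the coordinate $w_3$ is confined to an interval of length $2\chi(x)$. Hence $u(x)\lesssim\chi(x)/\ell^2$. The surface $\chi=0$ lies in $1/4\le x_3\le3/4$, so $\omega(t)\gtrsim\ell^2t$ for $t\le\ell^{-4}$.

Now take $\ell=\lfloor\min\{k/4,(n/k)^{1/4}\}\rfloor$, and place an affine copy of this partition in each of $b=\lfloor k/(4\ell)\rfloor$ equal slabs. The result has at most $k/2$ cells. Because $b/n\le\ell^{-4}$, it has $N_n\gtrsim b\ell^2\gtrsim k\ell$. By Lemmas 6 and 3(c), a linear partition with these two properties also exists. Theorem 2 completes the proof. ∎

### Lemmas

We use John's theorem and the classical fact that a convex body $Q$ with centroid 0 satisfies
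$$-Q\subset dQ. \tag{A.7}$$
Lemmas 1, 2, and 3(a,b) are variants of standard facts (Ewald, Larman, and Rogers 1970; Bárány and Larman 1988). Proofs are included for completeness.

**Lemma 1** (Chords). *Let $D\subset Q$ be convex bodies whose longest chords in a given direction have lengths $\ell_D$ and $\ell_Q$. Then $|D|/|Q|\le d\,\ell_D/\ell_Q$. Consequently, $Q-Q\subset d(|Q|/|D|)(D-D)$.*

*Proof.* Let $a$ be the $(d-1)$-dimensional volume of the projection of $Q$ along that direction. Then $|D|\le a\ell_D$, and concavity of the chord length gives $|Q|\ge a\ell_Q/d$. The second claim holds because $\ell_Q$ is the radial function of $Q-Q$. ∎

**Lemma 2** (Macbeath regions). *Define $W$, $u$, and $M$ relative to a convex body $Q$, and let $z$ be an interior point.*

*(a) If $y\in Q\cap(z+tW(z))$, then $W(y)\subset(1+t)W(z)$. If also $t\le1$, then $W(y)\supset(1-t)W(z)$.*

*(b) Any set on which $u$ is bounded away from 0 contains finitely many points $z_r$ such that the $M(z_r)$ are disjoint and the sets $z_r+2W(z_r)$ cover it.*

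*(c) There is a cap $H\subset z+dW(z)$ with $|H|\ge u(z)/2$.*

*Proof.* (a) Write $y=z+tw$ with $w\in W(z)$. If $w'\in W(y)$, then
$$z\pm\frac{w'}{1+t}=\frac{(y\pm w')+t(z-w)}{1+t}\in Q.$$
If $t\le1$ and $w'\in W(z)$, then $y\pm(1-t)w'\in z+W(z)\subset Q$.

(b) Take a maximal family with disjoint $M(z_r)$, which is finite by volume. For any $x$ in the set, some $y$ lies in $M(x)\cap M(z_r)$ for some $r$. By (a), $\frac12W(x)\subset W(y)\subset\frac32W(z_r)$, so $x\in z_r+2W(z_r)$.

(c) Put $z=0$. Let $a_0$ be the centroid of the polar body $Q^\circ$, and let $H=\{y\in Q:a_0^Ty\ge0\}$. This set contains at least half of $W(0)$. For $a\in Q^\circ$, (A.7) gives $a_0-(a-a_0)/d\in Q^\circ$. Hence $-a^Ty/d\le1$ for $y\in H$. Thus $-y/d\in Q$, and so $y\in dW(0)$. ∎

**Lemma 3** (Wet parts). *Let $K$ and $K'$ be partitions of $S$ into $k$ convex cells, and let $t>0$ and $\lambda\ge1$. Then*

*(a) $\omega(\lambda t)\lesssim\lambda\,\omega(t)$;*

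*(b) $|\{2^{-d}t\le u\le t\}|\ge2^{-d}\{\omega(t)-d^dkt\}$;*

*(c) $N_n(K')\lesssim N_n(K)+n\rho(K,K')$.*

*Proof.* For (a) and (b), consider a closed cell $Q$ with centroid 0 and a ray $\{r\theta:0\le r\le1\}$ with $\theta\in\partial Q$. In polar integration the ray carries the measure $r^{d-1}dr$.

(a) Let $r<r'<1$. By (A.7), $(1-r)\theta/d\in W(r\theta)$, so Lemma 2(a) gives $W(r'\theta)\subset(1+d)W(r\theta)$. The longest chord of $W(r'\theta)$ in direction $\theta$ has length at most $2(1-r')\|\theta\|$. Lemma 1 yields
$$u(r'\theta)\le c\,u(r\theta)\frac{1-r'}{1-r}.$$
Thus $u(r\theta)\le\lambda t$ implies $u(r'\theta)\le t$ whenever $1-r'<(1-r)/(c\lambda)$. The interval $[r,1]$ has measure between $(1-r)/d$ and $1-r$, and (a) follows.

(b) A cell with $u(0)\le t$ has volume at most $d^dt$, by (A.7). Consider any other cell. We have
$$W((1-s)x+sy)\supset(1-s)W(x)+sW(y),\qquad 0\le s\le 1,$$
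so $\{u>t\}$ is convex by the Brunn–Minkowski inequality. On the ray, $\{u\le t\}$ is therefore an interval from some $r_0$ to 1. The same inclusion with $s=1/2$ shows that $u\ge2^{-d}t$ on $(r_0,(1+r_0)/2)$. This subinterval carries at least a fraction $2^{-d}$ of the measure of $(r_0,1)$.

(c) Let $D$ be the set of points that have the same label in both partitions and satisfy $u>2^{d+1}/n$ and $u'\le1/n$. Take $x\in D\cap K_j$. For at least half of the $w\in\frac12W(x)$, one of $x\pm w$ lies outside $K_j'$. Hence $|M(x)\setminus K'_j|\ge|M(x)|/4$. Lemma 2(b), applied in each cell, gives $|D|\le4^{d+1}\rho(K,K')$. Therefore $\omega'(1/n)\le\omega(2^{d+1}/n)+c\rho(K,K')$, and (a) applies. ∎

The next lemma is the source of the factorials in (A.3). Its encoding is the method of Kleitman and Winston (1982). The principle that many forced intersections leave few disjoint configurations also underlies the count of crossing-free graphs by Ajtai, Chvátal, Newborn, and Szemerédi (1982).

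**Lemma 4** (Counting convex packings). *There are an integer $p>d$ depending only on $d$ and, for each $t>0$, a family $\mathcal E(t)$ of open ellipsoids of volume $\asymp t$ with the following properties.*

*(a) Every convex set $Q$ with $t/2<|Q|\le t$ satisfies $E\subset Q\subset E^*$ for some $E\in\mathcal E(t)$.*

*(b) If $|A|\le Tt$, then the number of sets of $s$ disjoint members of $\mathcal E(t)$ contained in $A$ is at most $\{(cT)^s/s!\}^p$.*

*Proof.* Call two ellipsoids *close* if each contains the other shrunk by one half about its center. Take a maximal family of open ellipsoids with volumes in $(d^{-d}t/2,t]$, no two of which are close. Shrink each by one half to obtain $\mathcal E(t)$. The John ellipsoid of $Q$ is close to a member of the maximal family, and its closed $d$-fold dilation contains $Q$. This proves (a).

We next bound overlaps. Fix $E\in\mathcal E(t)$, and map it affinely to the unit ball $B$. Suppose that $E'\in\mathcal E(t)$ has $|E\cap E'|\ge\theta t$, and write its image as $a+\Sigma B$ with $\Sigma$ positive definite. Apply Lemma 1 to $E\cap E'$ inside $E$ and inside $E'$. It follows that the eigenvalues of $\Sigma$ lie in $[\theta/c,c/\theta]$ and that $\|a\|\le c/\theta$.

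Two such parameter pairs with $\|a-a'\|+\|\Sigma-\Sigma'\|<\theta/c$ would come from close ellipsoids. By a volume bound in parameter space, the number of such $E'$ is $\lesssim\theta^{-b}$, where $b=2d(d+1)$. Equivalently, the $i$th largest overlap with $E$ is $\lesssim ti^{-1/b}$.

Now take any $F\geq1$ members of $\mathcal E(t)$ contained in $A$. The Cauchy–Schwarz inequality gives $\sum_{E,E'}|E\cap E'|\gtrsim F^2t/T$. Thus some member meets $D$ members, itself included, where $D^{1-1/b}\gtrsim F/T$. With $\alpha=1/(b-1)$, this reads
$$F\ge D\gtrsim(F/T)^{1+\alpha}. \tag{A.8}$$
In particular, only finitely many members lie in $A$.

Encode a set of $s$ disjoint members as follows. Start with all members contained in $A$. By a fixed rule, repeatedly select a remaining member that meets the most remaining members. If it is not in the set, delete it. If it is in the set, record the current number of members and then delete all members that meet it. The number of members decreases at each step, so the records $F_1>\dots>F_s$ determine the set.

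By (A.8), $F_1^{-\alpha}\gtrsim T^{-1-\alpha}$ and $F_{i+1}\le F_i-c(F_i/T)^{1+\alpha}$. Convexity gives $F_{i+1}^{-\alpha}-F_i^{-\alpha}\gtrsim T^{-1-\alpha}$. Also $s\lesssim T$ by volume. Hence, for a suitable $T'=cT$,
$$s\le T',\qquad F_i\le T'(T'/i)^{b-1}.$$

Give each integer $F\ge1$ the weight $\min\{1,(T'/F)^2\}$. These weights sum to at most $2T'$. The products of weights over all $s$-element sets of positive integers therefore sum to at most $(2T')^s/s!$. The product for each record is at least $(s!/T'^s)^{2(b-1)}$. Dividing proves (b) with $p=2b-1$. ∎

**Lemma 5** (Envelopes). *Let $\epsilon\ge k/n$. There is a family of at most $R^{ck}$ triples $(U,A,(B_j)_{j\notin U})$, called envelopes, with $U\subset\{1,\dots,k\}$ and $|A|+\sum_j|B_j|\lesssim R\epsilon$, such that every convex partition $L$ with $\rho(K,L)\le\epsilon$ has an envelope satisfying*
$$K_j\setminus L_j\subset A\ \ (\text{all }j),\qquad L_j\subset A\ \ (j\in U),\qquad L_j\subset K_j\cup B_j\ \ (j\notin U).$$

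*Proof.* Let $U=\{j:|K_j\cap L_j|\le|L_j|/2\}$. For $j\in U$ we have $|K_j|\le|K_j\,\triangle\, L_j|$, so $\sum_{j\in U}|K_j|\le2\epsilon$.

Fix $j\notin U$. Put the centroid of $K_j$ at 0, and let $\gamma$ be the gauge of its closure. By Lemma 1 and (A.7), $\gamma\le\kappa=1+2d(d+1)$ on $L_j$. The map $\Phi_j(x)=x/\gamma(x)^2$ sends $O_j=\{1<\gamma\le\kappa\}$ injectively into $K_j$, with Jacobian $\gamma^{-2d}\in[\kappa^{-2d},1]$. Fold the error set into $K_j$ by putting
$$D_j=(K_j\setminus L_j)\cup\Phi_j(L_j\cap O_j).$$
Then $\sum_{j\notin U}|D_j|\le2\epsilon$. We claim that
$$|D_j\cap M(z)|\gtrsim|M(z)|\qquad\text{for all }z\in D_j\text{ with }u(z)>0. \tag{A.9}$$

The claim is clear if at least half of $M(z)$ lies outside $L_j$. By convexity, this happens whenever $z\notin L_j$. Otherwise $z=\Phi_j(x)$ with $x\in L_j\cap O_j$. Write $\gamma(z)=1-\delta\ge1/\kappa$, so that $x=z/(1-\delta)^2$. Then $\delta z\in W(z)$. Moreover, convexity of $\gamma$ gives $|\gamma(z+tw)-\gamma(z)|\le t\delta$ for $w\in W(z)$ and $0\le t\le1$.

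For $z+w\in M(z)\cap L_j$ and a small constant $\tau$, consider $x'=(1-\tau)x+\tau(z+w)\in L_j$. We have $x'=\beta z'$, where
$$\beta=\frac{1-\tau}{(1-\delta)^2}+\tau=\frac{1+O(\tau\delta)}{(1-\delta)^2},\qquad z'=z+\frac{\tau w}\beta,\qquad\gamma(z')=(1-\delta)\{1+O(\tau\delta)\}.$$
The implied constants depend only on $d$. For small $\tau$, it follows that $\gamma(x')>1$ and that
$$\Phi_j(x')=\{1+O(\tau\delta)\}z'\in M(z).$$
The points $x'$ fill a volume of at least $\tau^d|M(z)|/2$. This proves (A.9).

Let $v=\epsilon/k$, and apply Lemma 2(b) to each set $D_j\cap\{u>v\}$. By (A.9), the resulting points $z_r$, taken over all $j\notin U$, satisfy $\sum_r|M(z_r)|\lesssim\epsilon$.

For $a\ge1$, put $t_a=2^{a-d}v$. At most $\sigma_a=c2^{-a}k$ of the $M(z_r)$ have volume in $(t_a/2,t_a]$. By Lemma 2(a), they lie in $\{u\le3^dt_a\}$, which has volume $\lesssim t_aN_n(K)$ by Lemma 3(a). Choose $E_r\in\mathcal E(t_a)$ with $E_r\subset M(z_r)\subset E_r^*$. By Lemma 4(b) and (A.1), the number of possibilities for $U$ and the set $\{E_r\}$ is at most
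$$2^k\prod_{a\ge1}\{3(1+cN_n(K)/\sigma_a)\}^{p\sigma_a}\le R^{ck}.$$

Let $A$ be the union of $\{u\le v\}$, the cells $K_j$ with $j\in U$, and the parts in $S$ of the fivefold dilations of the $E_r^*$. These dilations contain the sets $z_r+2W(z_r)$, so $A$ contains every $D_j$. Put
$$B_j=\partial K_j\cup\{x\in O_j:\Phi_j(x)\in A\}.$$
The three inclusions follow, and the envelope is determined by $U$ and $\{E_r\}$. Finally, $|A|\lesssim\omega(v)+\epsilon\lesssim R\epsilon$ by Lemma 3(a), and $|B_j|\le\kappa^{2d}|A\cap K_j|$. ∎

The last lemma is essentially the observation of Daniely et al. (2012) that linear rules can imitate trees.

**Lemma 6** (Splitting cells). *Start from a linear partition. Finitely many times, split one cell by the argmax of distinct affine functions, giving unused labels to the new pieces. The result is a $\rho$-limit of linear partitions that use no other labels.*

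*Proof.* Splitting is continuous in $\rho$, so by induction it suffices to split cell $j$ of a linear partition. We may assume that this cell has positive volume. Discard the functions of unused labels, so that ties have volume 0. If the split is defined by $a_1,\dots,a_m$, replace $f_j$ by $f_j+\tau a_1,\dots,f_j+\tau a_m$ and let $\tau\downarrow0$. The classifiers converge almost everywhere to the required one. Give the remaining labels sufficiently negative constant functions, and subtract the average to meet the sum-to-0 constraint. ∎
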